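# Fixed-Confidence Best Arm Identification with Finite Memory: The Optimality of Gambler's Ruin Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical vector at a time and play the winner rules for finding the best of $n$ arms are finite Markov chains. We determine how many states any such rule needs. For Bernoulli arms, when each state prescribes the arm to be sampled, we find the exact confidence that $nk$ states can guarantee. One gambler's ruin rule is optimal in the limit for all values of the means. Under the uniform prior, confidence $1-\delta$ takes $\frac{n(n-1)}{n+1}\frac{\log 2}{\delta}+O(n)$ states. When a state may also choose its arm at random, as in the two-armed theory of Cover and Hellman, we show through Foster's network theorem that the memory still has to be divided among the arms. This gives the sharp constant in the indifference-zone problem for every $n$, and the order $n/\delta$ in the Bayesian problem. We then construct a rule whose number of states and expected sample size are both optimal up to logarithmic factors. For a fixed number of Normal arms, memory and observations can be traded, and we find the whole trade-off curve up to constants.

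## 1. Introduction and Formulation

There are $n\ge2$ arms with unknown means, and each produces independent observations. A rule samples the arms one at a time, stops after $N$ observations, and names an arm $J$. Let $C$ be the event that $J$ has the largest mean. The requirement is $\mathbb P(C)\ge\alpha=1-\delta$, either on average over a prior or throughout a given set of means.

Azizi, Ross and Zhang [1] showed that the Bayesian requirement can be met by two simple rules, *vector at a time* (VT) and *play the winner*, and they analyzed both through the gambler's ruin problem. Neither rule keeps a clock or a sample mean. However, both keep a count for every arm, so their number of states is exponential in $n$. We ask how simple a rule with guaranteed confidence can be, and what simplicity costs in observations.

An **$m$-state rule** has $m$ working states and starts from a fixed distribution on them. In state $s$ it draws an arm $i$ from a distribution depending only on $s$, and observes a value $x$. It then moves to a working state, or stops and names an arm, with probabilities depending only on $(s,i,x)$. It must stop with probability one. Everything it remembers, including the time, therefore fits in $\log_2m$ bits. As in [2], randomization is free. The rule is **plain** if each state always samples the same arm. In constructions we also use steps that take no observation, since these can be absorbed into the transition probabilities.

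Bandits with finite memory go back to Robbins [3] and Tsetlin [4]. Hellman and Cover [2] solved the test of two simple hypotheses with $m$ states, and in [5] the two-armed bandit whose laws are known up to order. Optimal automata for long-run play are also studied in [6], [7], and tests of several hypotheses in [8]. Leighton and Rivest [9] brought the Markov chain tree theorem to the subject; see [10] for a survey. Work on streaming bandits [11] counts stored arms rather than states. With unlimited memory and a fixed number of Normal arms, the Bayesian sample size has order $1/\delta$ [12], [13], and other priors are treated in [14]. We know of no earlier result that determines the number of states needed to identify the best of $n$ arms at a given confidence.

Section 2 solves the problem for plain rules and Bernoulli arms. It also shows that the two bounds computed in [1] for VT enclose the best confidence of *all* plain rules with $nk$ states.

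Section 3 treats general rules, in which one state can sample every arm. Its main tool, Lemma 3, is an inequality for directed spanning trees that divides the memory among the arms.

Section 4 gives a rule that is nearly optimal in memory and in observations at once, uniformly in $n$ and $\delta$. Section 5 treats Normal arms, and Section 6 compares our formula with the computations in [1].

## 2. Ladder Rule, Bernoulli Case

Let the means be $p_i\in(0,1)$, and put $q_i=1-p_i$ and $w_i=p_i/q_i$. The subscript $[r]$ refers to the arm with the $r$th largest mean. Write
$$x_r=w_{[r]}/w_{[1]}.$$
The following plain rule has $nk$ states. It is Tsetlin's linear automaton [4], with a rarely used exit of the kind introduced in [2].

> **Algorithm 1: Ladder rule**, with $k\in\mathbb Z^+$ and $0<\varepsilon\le1$
>
> 1. Choose an arm uniformly at random and place it on rung 1.
> 2. Sample that arm. After a failure, go down one rung. After a success below rung $k$, go up one rung. After a success on rung $k$, stop and name the arm with probability $\varepsilon$, and otherwise stay.
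> 3. If the arm has fallen below rung 1, go to step 1. Otherwise repeat step 2.

**Lemma 1.** *The ladder rule names arm $i$ with probability proportional to $u(w_i)$, where*
$$u(w)=\frac{\varepsilon w^k}{1+\varepsilon(w+\dots+w^k)}$$
*is increasing. Hence $\mathbb P(C)\to1/\sum_{r=1}^nx_r^k$ as $\varepsilon\to0$, whenever the best arm is unique.*

*Proof.* By the gambler's ruin recursion, a visit to an arm with odds $w$ ends in stopping with probability
$$\big(1+w^{-1}+\dots+w^{-(k-1)}+w^{-k}/\varepsilon\big)^{-1}=u(w).$$
Successive visits are independent and identically distributed. ∎

This limit is also the Levin–Robbins lower bound on the confidence of VT [15]. We now show that it is an upper bound for every plain rule with $nk$ states.

Given any rule, delete its unreachable states and add a vertex $0$. Let every stop lead to $0$, and let $0$ lead to the initial distribution. This is an irreducible chain on at most $m+1$ vertices. We view it as a directed multigraph weighted by transition probabilities, with separate edges for stops that name different arms. For Bernoulli arms we also separate edges by their **label** $(i,x)$, the arm sampled and the value seen. An edge labelled $(i,1)$ has weight a constant times $p_i$, and one labelled $(i,0)$ has weight a constant times $q_i$.

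A **$j$-configuration** consists of a stopping edge that names $j$, together with a spanning tree directed toward the tail of that edge. It contains exactly one edge out of each vertex. Its weight is the product of its edge weights. Let $f_j$ be the total weight of the $j$-configurations, and let $f=\sum_jf_j$.

**Lemma 2.** *For every rule, $\mathbb P(J=j)=f_j/f$. For a plain rule in which $m_i$ states sample Bernoulli arm $i$, each $f_j/\prod_iq_i^{m_i}$ is a polynomial in $w_1,\dots,w_n$ with nonnegative coefficients and degree at most $m_i$ in $w_i$.*

*Proof.* The Markov chain tree theorem [9] says that the stationary probability of a vertex is proportional to the total weight of the spanning trees directed toward it. So $f_j/f$ is the long-run fraction of returns to $0$ that name $j$, which is $\mathbb P(J=j)$. In a plain rule, every configuration has exactly $m_i$ edges that sample arm $i$. ∎

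For the rest of this section we divide every $f_j$ by $\prod_iq_i^{m_i}$.

**Theorem 1.** *Fix $n$ means with a unique largest one. For every plain $m$-state rule, even one designed for these means, there is an assignment of the means to the arms under which*
$$\mathbb P(C)\le\frac{w_{[1]}^{m/n}}{\sum_{i=1}^nw_i^{m/n}}.$$
*For $m=nk$, the ladder rule attains this value as $\varepsilon\to0$, for all means and all assignments.*

*Proof.* Let $\sigma$ range over the $n!$ assignments, with $\sigma(r)$ the arm of rank $r$. Let $\sigma_r$ be $\sigma$ with ranks $1$ and $r$ exchanged, so that $j=\sigma(r)$ is best under $\sigma_r$. Passing from $\sigma_r$ to $\sigma$ multiplies $w_j$ by $x_r$ and raises the odds of one other arm. By Lemma 2,
$$f_j(\sigma)\ge x_r^{m_j}f_j(\sigma_r).\tag{1}$$
Let $\beta$ be the smallest value of $\mathbb P(C)$ over the assignments. Summing (1) over $r\ge2$ gives
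$$(1-\beta)f(\sigma)\ge\beta\sum_{r\ge2}x_r^{m_{\sigma(r)}}f(\sigma_r).$$

Take geometric means over $\sigma$. The geometric mean of a sum is at least the sum of the geometric means. The map $\sigma\mapsto\sigma_r$ is a bijection, so the factors $f$ cancel. The average of $m_{\sigma(r)}$ is at most $m/n$. Therefore
$$1-\beta\ge\beta\sum_{r\ge2}x_r^{m/n},$$
which is the bound. The last assertion is Lemma 1. ∎

### 2.1 The Bayesian Setting

**Proposition 1.** *Under any exchangeable prior without ties, every plain $m$-state rule has*
$$\mathbb P(C)\le\mathbb E\left[\frac1{1+x_2^{m/n}}\right].$$

*Proof.* Condition on the ordered means. Let $i=\sigma(1)$ and $j=\sigma(2)$, and let $b,b'$ be the error probabilities under $\sigma,\sigma_2$. Applying (1) in both directions and multiplying gives
$$bb'\ge x_2^{m_i+m_j}(1-b)(1-b').$$
Put $\bar b=(b+b')/2$. If $\bar b<1/2$, then
$$\frac{bb'}{(1-b)(1-b')}=\frac{bb'}{1-2\bar b+bb'}\le\frac{\bar b^2}{(1-\bar b)^2}.$$
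Hence $\bar b\ge x_2^t/(1+x_2^t)$ with $t=(m_i+m_j)/2$. This also holds when $\bar b\ge1/2$. The bound is convex and decreasing in $t\ge0$, and the average of $t$ over $\sigma$ is at most $m/n$. Jensen's inequality completes the proof. ∎

**Remark 1.** For i.i.d. means and $m=nk$, this bound is the quantity $\mathbb P(B^*)$ of [1]. In the other direction, the limit in Lemma 1 is at least $\prod_{r\ge2}(1+x_r^k)^{-1}$. Conditioning on the best mean and applying Jensen's inequality shows that its expectation is at least their lower bound $\mathbb P(B_1)^{n-1}$. Thus their interval contains the supremum of $\mathbb P(C)$ over all plain $nk$-state rules.

From now on, "uniform prior" means that the $p_i$ are independent and uniform on $(0,1)$.

**Theorem 2.** *Let $a_n=\frac{n-1}{n+1}\log2$. Under the uniform prior, for all $n\ge2$ and $0<\delta<1$, the least number $m$ of states of a plain rule with $\mathbb P(C)\ge1-\delta$ satisfies*
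$$n\left(\frac{a_n}\delta-2\right)\le m\le n\left(\frac{a_n}\delta+12\right).$$

*Proof.* The density of $G=-\log x_2$ is
$$h(g)=\int_0^1n(n-1)y^{n-2}\,z(1-z)\,dy,\qquad\text{where }\frac z{1-z}=\frac{e^gy}{1-y}.$$
Thus $h(0)=\frac{n-1}{n+1}$. Since $\log(z(1-z))$ is 1-Lipschitz in $g$, we have $e^{-g}\le h(g)/h(0)\le e^g$. For $g\ge0$,
$$\frac{e^{-g}}{1+e^{kg}}\ge\frac1{1+e^{(k+2)g}}\quad(k\ge0),\qquad\frac{e^g}{1+e^{kg}}\le\frac1{1+e^{(k-2)g}}\quad(k>2).$$
Using $\int_0^\infty(1+e^{sg})^{-1}dg=(\log2)/s$, we obtain on the same ranges of $k$
$$\frac{a_n}{k+2}\le\mathbb E\left[\frac{x_2^k}{1+x_2^k}\right]\le\frac{a_n}{k-2}.$$
The left inequality and Proposition 1 give the lower bound on $m$.

The limiting error of the ladder rule is at most $x_2^k/(1+x_2^k)+\sum_{r\ge3}x_r^k$. Also $x_r\le q_{[1]}/q_{[r]}$, which has the Beta$(1,r-1)$ law. Hence
$$\sum_{r\ge3}\mathbb E[x_r^k]\le\sum_{j\ge2}\binom{k+j}k^{-1}=\frac2{k^2-1}.$$
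Take $k=\lceil a_n/\delta\rceil+11$. Because $9a_n>2$,
$$\frac{a_n}{k-2}+\frac2{k^2-1}<\frac{a_n}{k-11}\le\delta.$$
By dominated convergence, a small enough $\varepsilon$ gives the required confidence. ∎

## 3. Random Sampling, Bernoulli Case

In a general rule every state may sample every arm. Then $f_j$ can have degree $m$ in each variable, and counting degrees loses a factor of $n$. We show that this sharing of states does not in fact save a factor of $n$.

### 3.1 Preliminaries

We use three classical facts.

- **Matrix-tree theorem.** Let $L$ be the Laplacian of a weighted digraph, with the out-weights on the diagonal. Deleting row and column $r$ leaves a determinant equal to the total weight of the spanning trees directed toward $r$.
- **Rayleigh monotonicity** [16]. Identifying vertices of an undirected network does not increase any effective resistance.
- **Foster's theorem** [17]. In a connected undirected network on $v$ vertices, the sum over edges of conductance times effective resistance is $v-1$.

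**Lemma 3.** *For an irreducible chain on $m+1$ vertices, with parallel edges allowed, there are numbers $c_e\ge0$ with $\sum_ec_e=2m$ and the following property. Let $r$ be any vertex, and let $\mathcal T$ be a spanning tree directed toward $r$, drawn with probability proportional to its weight. Then for every set $U$ of edges,*
$$\mathbb P(U\subseteq\mathcal T)\le\prod_{e\in U}c_e.$$

The point is that the same numbers serve for every root.

*Proof.* Discard loops and give them $c_e=0$. Replace the weight of each edge $e$ by its stationary flow $\varphi_e$, which is its weight times the stationary probability of its tail. All trees with a given root are multiplied by the same constant, so the law of $\mathcal T$ is unchanged. The resulting graph $\mathcal G$ is *balanced*: inflow equals outflow at every vertex.

Let $H$ be any connected balanced graph. Its Laplacian $L$ has zero row and column sums, so its cofactors are all equal. The total weight $Z(H)$ of the trees directed toward a root therefore does not depend on the root. Let $R_H$ denote effective resistance in the undirected network that gives each edge $e$ conductance $\varphi_e/2$. By balance, this network has Laplacian $(L+L^\top)/2$.

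Identifying two vertices $s\ne t$ gives a balanced graph $H/st$. We claim that
$$Z(H/st)\le R_H(s,t)\,Z(H).\tag{2}$$
Let $M$ be $L$ with row and column $t$ deleted. Taking the merged vertex as the root of $H/st$, Cramer's rule gives
$$Z(H/st)/Z(H)=(M^{-1})_{ss}.$$
The matrix $B=(M+M^\top)/2$ is positive definite, and $(B^{-1})_{ss}=R_H(s,t)$. Let $v$ be column $s$ of $M^{-1}$. Then $v_s=v^\top Mv=v^\top Bv$. By Cauchy–Schwarz,
$$v_s^2\le(v^\top Bv)(B^{-1})_{ss}=v_sR_H(s,t),$$
which proves (2).

Now put $c_e=\varphi_eR_{\mathcal G}(e)$, where $R_{\mathcal G}(e)$ is the effective resistance between the ends of $e$. Foster's theorem gives $\sum_ec_e=2m$.

If $U$ contains an undirected cycle, then $\mathbb P(U\subseteq\mathcal T)=0$. Otherwise let $\mathcal G/U$ be the graph obtained by identifying the ends of every edge of $U$. Contraction maps the trees that contain $U$ injectively to trees of $\mathcal G/U$ directed toward the image of $r$. Hence
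$$\mathbb P(U\subseteq\mathcal T)\le\frac{Z(\mathcal G/U)}{Z(\mathcal G)}\prod_{e\in U}\varphi_e.$$
Contract the edges of $U$ one at a time. By (2) and Rayleigh monotonicity, contracting $e$ multiplies $Z$ by at most $R_{\mathcal G}(e)$. ∎

Inequality (2) is a form of the known comparison between the capacities of a chain and of its symmetrization [18].

Fix a rule and a vector $p$ of means. For a set $\mathcal A$ of labels, let $c(\mathcal A)$ be the sum of $c_e$ over the edges with those labels. Put $c_i=c(\{(i,0),(i,1)\})$. These numbers are continuous in $p$, and
$$\sum_ic_i\le2m.$$
They take the place of the state counts $m_i$ of a plain rule.

**Corollary 1.** *For any $j$ with $f_j>0$, draw a $j$-configuration with probability proportional to its weight at $p$. Let $Y$ count its edges with labels in $\mathcal A$. Then for $z\ge1$,*
$$\mathbb E[Y]\le1+c(\mathcal A),\qquad\mathbb E[z^Y]\le\exp\{(z-1)(1+c(\mathcal A))\}.$$

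*Proof.* Condition on the stopping edge, which adds at most 1 to $Y$. The rest is a random tree as in Lemma 3. If $Y'$ counts its edges with labels in $\mathcal A$, then $z^{Y'}$ is the sum of $(z-1)^{|U|}$ over all sets $U$ of such edges. So $\mathbb E[Y']\le c(\mathcal A)$ and $\mathbb E[z^{Y'}]\le e^{(z-1)c(\mathcal A)}$. Finally, $z\le e^{z-1}$. ∎

Let $S_i$ and $F_i$ count the edges labelled $(i,1)$ and $(i,0)$ in this random configuration. For any other vector $p'$,
$$\frac{f_j(p')}{f_j(p)}=\mathbb E\left[\prod_i\Big(\frac{p_i'}{p_i}\Big)^{S_i}\Big(\frac{q_i'}{q_i}\Big)^{F_i}\right].\tag{3}$$

### 3.2 Analysis of General Rules

We begin with the indifference-zone requirement used by Sobel and Weiss [19].

**Theorem 3.** *Let $0<\Delta<1/2$ and $1/n<\alpha<1$, and put $\Lambda=\log\frac{(n-1)\alpha}{1-\alpha}$. Let $m$ be the least number of states of a rule, plain or not, that has $\mathbb P(C)\ge\alpha$ whenever $p_{[1]}-p_{[2]}\ge\Delta$. Then*
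$$(1-2\Delta)\frac{n\Lambda}{4\Delta}-n\;\le\;m\;\le\;\frac{n\Lambda}{4\Delta}+n.$$
*The upper bound is attained by the ladder rule.*

*Proof.* Apply Corollary 1 at $p=(\frac12,\dots,\frac12)$. Let $v_i$ be the probability of naming $i$ at this point. Each $v_i$ is positive, because the set of edges does not depend on the means.

Raise $p_i$ to $\frac12+\Delta$. By (3), $f_i$ is multiplied by at most
$$\mathbb E\big[(1+2\Delta)^{S_i}\big]\le\exp\{2\Delta(1+c(\{(i,1)\}))\}.$$
By (3) and Jensen's inequality, every other $f_j$ is multiplied by at least
$$\mathbb E\big[(1-2\Delta)^{F_i}\big]\ge(1-2\Delta)^{1+c(\{(i,0)\})}.$$
Since $-\log(1-2\Delta)\le2\Delta/(1-2\Delta)$, the confidence requirement gives
$$\log\frac\alpha{1-\alpha}\le\log\frac{v_i}{1-v_i}+\frac{2\Delta}{1-2\Delta}(2+c_i).$$
The AM–GM inequality, applied to each $1-v_i=\sum_{j\ne i}v_j$, gives $\prod_i\frac{v_i}{1-v_i}\le(n-1)^{-n}$. Averaging over $i$ therefore yields
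$$\Lambda\le\frac{4\Delta}{1-2\Delta}\Big(1+\frac mn\Big),$$
which is the lower bound.

For the upper bound take $k=\lceil\Lambda/(4\Delta)\rceil$. A gap of at least $\Delta$ implies $w_{[2]}\le1/\Delta$ and $w_{[1]}\ge\rho w_{[2]}$, where $\rho=\big(\frac{1+\Delta}{1-\Delta}\big)^2>e^{4\Delta}$. By Lemma 1, for $r\ge2$,
$$\frac{u(w_{[1]})}{u(w_{[r]})}\ge\frac{u(\rho w_{[2]})}{u(w_{[2]})}\ge\frac{\rho^k}{1+\varepsilon\sum_{h=1}^k(\rho/\Delta)^h}.$$
For small $\varepsilon$ this is at least $e^\Lambda$, uniformly in the means. Thus $\mathbb P(C)\ge\alpha$. ∎

The Bayesian problem needs one more step. There the errors come from near ties between only two arms, and a rule might try to devote all its memory to whichever pair is tied. Corollary 1 rules this out because it controls large changes in the means as well as small ones. Below, $\kappa$ and $A$ are positive absolute constants whose values may change.

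**Theorem 4.** *Under the uniform prior, every $m$-state rule has error probability at least $\kappa/(1+m/n)$. Consequently, for all $n\ge2$ and all $\delta$ below an absolute constant, confidence $1-\delta$ takes $\Theta(n/\delta)$ states.*

*Proof.* Put $K=1+352m/n$. Call a pair $\{i,j\}$, together with the means of the other arms, *good* if both of the following hold.

- Every other arm has $q_l>1/n$.
- For some $p_i,p_j\in[\frac12,\frac34]$, we have $1+c_i+c_j\le K$.

Draw $p$ from the prior and the pair uniformly. With probability $\frac1{16}(1-\frac1n)^{n-2}>\frac1{44}$, the first condition holds and $p_i,p_j\in[\frac12,\frac34]$. Since $\mathbb E[c_i+c_j]\le4m/n$, Markov's inequality gives $\mathbb P(1+c_i+c_j>K)\le\frac1{88}$. So the choice is good with probability at least $\frac1{88}$.

Fix a good choice and a vector $p$ that witnesses it. Move $(q_i,q_j)$ to a point $(q_i',q_j')$ of the square $Q=[\frac1{8n},\frac1{4n}]^2$. For any output $l$ with $f_l>0$, put $S=S_i+S_j$ and $F=F_i+F_j$, and let $W$ be the product in (3). Then
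$$(4n)^{-F}\le W\le2^Sn^{-F},\qquad\mathbb E[W]\ge(4n)^{-K}.$$
Let $\mathbb E'[\,\cdot\,]=\mathbb E[W\,\cdot\,]/\mathbb E[W]$, which is the law of the configuration at $p'$. Corollary 1 gives
$$\mathbb E'[n^F]\le(4en)^K,\qquad\mathbb E'[2^S]\le(4e^3n)^K.$$
By Jensen's inequality and $n\ge2$, we get $\mathbb E'[F]\le5K$ and $\mathbb E'[S]\le2K(4n-1)$. Hence, throughout $Q$,
$$\frac{\partial\log f_l}{\partial\log q_i'}=\mathbb E'[F_i]-\frac{q_i'}{p_i'}\mathbb E'[S_i]\in[-2K,5K].$$
The same bounds hold for $f$, and with $j$ in place of $i$. So $\log\mathbb P(J=l)$ is $7K$-Lipschitz in each of $\log q_i'$ and $\log q_j'$.

Suppose that $|\log(q_i'/q_j')|\le1/(14K)$. Exchanging the two means changes each output probability by a factor of at most $e$, and it changes the best arm. The two error probabilities therefore sum to at least $1/e$. This part of $Q$ has area at least $\kappa/(n^2K)$.

In all these instances $i$ and $j$ are the two best arms, so different pairs give disjoint events. Summing over pairs, the error probability is at least
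$$\binom n2\cdot\frac1{88}\cdot\frac\kappa{n^2K}\cdot\frac1{2e}.$$
This proves the first assertion. Theorem 2 supplies the matching rule. ∎

## 4. Staged Duel Rule, Bernoulli Case

The expected sample size of the ladder rule can be exponential in $k$. We now show that, under the uniform prior, a little more memory removes this defect.

Suppose there are at most $R$ players, and any two can play independent *steps*, each won by one of them. A *duel* with critical value $k$ continues until one player leads by $k$ steps, as in VT for two arms. Its mean length is at most $k^2$. Suppose also that one player, the best, wins a step against any other with log-odds at least $g>0$. The best player then loses a duel with probability at most $\min(\frac12,e^{-kg})$.

> **Algorithm 2: Staged duel rule**, with $K=2^d$
>
> For $t=d,d-1,\dots,0$, put $k_t=2^{-t}K$ and take the players in turn. Each plays $3t+1$ fresh duels with critical value $k_t$ against every other player. Stop and name the first player who wins all the duels of its turn. If stage $0$ ends with no winner, name player 1.

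Asking for less evidence in the later stages is an idea also used in [13], [14].

**Lemma 4.** *Between steps, Algorithm 2 needs $O(R^2K)$ states. Let $\nu$ be a finite measure on instances, with total mass $|\nu|$, such that $\int e^{-sg}d\nu\le L/s$ for all $s>0$. Then*
$$\int\mathbb P(\text{error})\,d\nu\le\frac{3RL}K,\qquad\int\mathbb E[\text{steps}]\,d\nu\le AR^3(|\nu|+L)K.$$

*Proof.* The state records the stage, two players, a repetition count and a lead. A turn is abandoned at its first loss. This takes $O(\sum_tR^2(3t+1)k_t)=O(R^2K)$ states.

An error requires that some player beat the best $3t+1$ times in a stage $t$, or that the best lose a duel in stage 0. Its probability is at most
$$R\sum_t8^{-t}e^{-k_tg}+Re^{-Kg}.$$
Stage $t$ takes at most $R^2(3t+1)k_t^2$ steps on average. For $t<d$, it is reached with probability at most $R(3t+4)e^{-k_tg/2}$. Integrating against $\nu$ and summing over $t$ gives both bounds. ∎

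For two coins with biases $y>y'$, a step is played as follows. Toss one of them, chosen at random. It wins the step on heads and loses it on tails. The better coin wins with probability $(1+y-y')/2$, so we may take $g=2(y-y')$.

For lower bounds on $N$ we use two simple tools. First, suppose that one model for the arms has Kullback–Leibler divergence at most $D$ per observation from another. Wald's identity [20] and Pinsker's inequality give
$$|\mathbb P(J=j)-\mathbb P'(J=j)|\le\sqrt{D\,\mathbb E[N]/2},\tag{4}$$
where $\mathbb E$ refers to the first model. The second tool is an averaging argument.

**Lemma 5.** *Suppose a rule has error probability at most $\delta$ and $\mathbb E[N]\le T$ under an exchangeable prior without ties. Then every set of prior probability at least $300\delta$ contains an instance with these properties: the mean sample size is at most $T/\delta$, and the error probability is at most $0.01$ both before and after the two best means are exchanged.*

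*Proof.* Add the two error probabilities to $\delta/T$ times the mean sample size. This sum has prior mean at most $3\delta$, so it is at most $0.01$ somewhere in the set. ∎

**Theorem 5.** *Take the uniform prior, $n\ge2$ and $\delta\le1/2$. There is a plain rule with $\mathbb P(C)\ge1-\delta$ for which both $m$ and $\mathbb E[N]$ are at most*
$$A\,\frac n\delta\,\log^A\frac n\delta.$$
*For $\delta$ below an absolute constant, every rule with this confidence has $m\ge\kappa n/\delta$ and, even with unlimited memory, $\mathbb E[N]\ge\kappa n/\delta$.*

When $n$ is much larger than $1/\delta$, such a rule cannot store the indices of two arms. It will instead give the serious contenders short names, and search for an arm again each time it is needed.

*Proof.* Put $\ell=\log(n/\delta)$ and $\theta=\log(8/\delta)/n$. The gap $p_{[1]}-p_{[2]}$ has density at most $n$. If $\theta>1/100$, then $n=O(\ell)$, and it suffices to apply Lemma 4 to the arms themselves with $L=n$ and $K$ of order $n^2/\delta$. Assume from now on that $\theta\le1/100$.

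**Typical means.** Let $\mathcal D$ be the event that $q_{[1]}\le\theta$ and that
$$\#\{i:q_i\le2^j\theta\}\le8n2^j\theta\quad\text{for all }j\ge0.$$
The first condition fails with probability at most $e^{-n\theta}=\delta/8$. By the Chernoff bound, the $j$th count fails with probability at most $\exp(-8n2^j\theta)$. Hence $\mathbb P(\mathcal D^c)\le\delta/4$. On $\mathcal D$, at most $r=128\log(8/\delta)$ arms have $q_i\le16\theta$, and summing over dyadic ranges gives
$$\sum_i\frac1{\max(q_i,\theta)}\le An\log n.\tag{5}$$

**Screening.** For $v\in\{\theta,4\theta\}$, the *$v$-test* of an arm is a walk started at 0. A failure moves it down. A success moves it up with probability $2v$ and otherwise leaves it in place. The arm passes if the walk reaches $b$ before $-b$, where $b$ is chosen below. The test takes at most $b^2/\max(q_i,\theta)$ observations on average.

Call a verdict *wrong* if an arm with $q_i\le v$ fails, or an arm with $q_i\ge4v$ passes. By the gambler's ruin formula, this has probability at most $(2/3)^b$. We first analyze the rule on $\mathcal D$ with every wrong verdict corrected, and call this the ideal process.

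**Short names.** Run through the first $\lfloor r^2\log_2n\rfloor+1$ primes $P$. These are all at most some $R=O(\ell^4)$. For each $P$, scan the residue classes of arm indices modulo $P$, one class at a time, applying the $4\theta$-test. Accept the first $P$ for which no class contains two passes. If none is accepted, name arm 1.

The product of the pairwise differences of at most $r$ indices has at most $r^2\log_2n$ distinct prime factors. So the ideal process accepts some $P$. For that $P$, the arms with $q_i\le4\theta$ lie in distinct classes.

**Classes as coins.** To toss a class, scan its arms with the $\theta$-test. Return tails if none passes. Otherwise sample the first arm that passes, repeatedly. Return tails at a failure. After each success, return heads with probability $\theta$. This last part takes at most $1/\theta\le n$ observations on average, and gives heads with probability
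$$y(q)=\frac{\theta(1-q)}{q+\theta(1-q)}.$$
The function $y$ is decreasing, and $|y'|\ge1/(9\theta)$ on $[0,2\theta]$.

In the ideal process, the class of the best arm has bias $y(q_{[1]})$, and every other class has bias at most $y(q_{[2]})$. We may therefore take
$$g=\frac{\min(q_{[2]}-q_{[1]},\,\theta)}{9\theta}.$$
Since $n\theta\ge1$, we have $\mathbb P(g\le x)\le9n\theta x$ for all $x>0$. So Lemma 4 applies on $\mathcal D$ with $L=9\log(8/\delta)$.

Run Algorithm 2 on the classes, with $K$ the least power of two that is at least $12RL/\delta$. Then scan the winning class once more and name the first arm that passes the $\theta$-test, or arm 1 if none does. The ideal process contributes at most $\delta/4$ to the error.

**Resources.** The state consists of $P$, one arm index, one test counter, boundedly many flags, and either a residue or a state of Algorithm 2. So $m\le Anb\ell^A/\delta$. By (5) and Lemma 4, the expected number of observations of the ideal process on $\mathcal D$ is at most $B=Anb^2\ell^A/\delta$. Choose $b=O(\ell)$ so that $B(2/3)^b\le\delta/4$. Each test takes at least one observation, so the probability of a wrong verdict on $\mathcal D$ is at most $\delta/4$.

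Finally add an alarm, which needs no memory: after each observation, stop and name arm 1 with probability $\delta/(4B)$. The alarm rings while the rule is still following the ideal process with probability at most $\delta/4$. The four sources of error thus total at most $\delta$. Outside $\mathcal D$, or after a wrong verdict, the alarm limits the mean number of remaining observations to $4B/\delta$. Hence
$$\mathbb E[N]\le B+\frac\delta2\cdot\frac{4B}\delta=3B.$$

**Lower bounds.** The bound on $m$ is Theorem 4. For $N$, consider the instances with
$$\frac1{2n}\le q_{[1]}\le q_{[2]}\le\frac1n,\qquad q_{[2]}-q_{[1]}\le\frac{A\delta}n.$$
The joint density of $(q_{[1]},q_{[2]})$ is at least $n^2/(2e)$ there. So the set has probability at least $300\delta$ if $A$ is large and $A\delta\le1/4$. Exchanging the two best means has divergence at most $4A^2\delta^2/n$ per observation. Lemma 5 and (4), with $T=\mathbb E[N]$, give $0.98^2\le2A^2\delta T/n$. ∎

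## 5. The Normal Case

Now let the observations be Normal with a known common variance, scaled to 1. Let the means $\mu_i$ be independent $N(0,\tau^2)$ variables. In this section constants may depend on $n$ and $\tau$.

Normal likelihood ratios are unbounded, so a rule can save memory by waiting for extreme observations, as noted in [2]. We determine the rate of exchange. Recall that $\mathbb E[N]$ must be at least of order $1/\delta$ even with unlimited memory [12], [13].

### 5.1 Preliminaries

For $c>0$ and a standard Normal variable $Z$, define
$$\psi(x)=\frac12(1-e^{c-x})^++\frac{e^{-c^2}}{2(1+e^{-x})},\qquad\Psi(\mu)=\mathbb E[\psi(\mu+Z)].$$
The next two lemmas are proved in the appendix.

**Lemma 6.** *For all $c$ above an absolute constant and all $\mu$,*
$$\Psi(\mu)\ge\kappa e^{-c^2-|\mu|},\qquad(\log\Psi)'(\mu)\ge\kappa c\,e^{-2|\mu|}.$$

**Lemma 7.** *Let $P,Q$ be Normal laws of variance 1 whose means lie in $[0,2]$ and differ by $d\le1$. Let $I=[-c,c]$ with $c\ge3$. Let $H$ agree with $Q$ outside $I$, and equal $Q(I)P(\cdot\mid I)$ on $I$. Then*
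$$\mathrm{KL}(P\|H)\le Ad^2e^{-c^2/4},\qquad e^{-2cd}\le\frac{dH}{dQ}\le e^{2cd}.$$

### 5.2 Trading Memory for Observations

**Theorem 6.** *There are constants $\delta_0>0$ and $A_0\ge e$ such that the following holds for all $\delta\le\delta_0$ and $T\ge A_0/\delta$. The least number of states of a rule with $\mathbb P(C)\ge1-\delta$ and $\mathbb E[N]\le T$ is*
$$\Theta\left(1+\frac1{\delta\sqrt{\log(\delta T)}}\right).$$
*The lower bound holds for all rules, and the upper bound is attained by a plain rule.*

*Proof.* For the upper bound, play a step between two arms as follows. Sample one of them at random, and award it the step with probability $\psi(X)$, where $X$ is the observation. Repeat until the step is awarded. The odds of arm $i$ against arm $j$ are $\Psi(\mu_i)/\Psi(\mu_j)$.

Put $M=\max_i|\mu_i|$. By Lemma 6, a step takes at most $Ae^{c^2+M}$ observations on average, and we may take
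$$g=\kappa c\,e^{-2M}(\mu_{[1]}-\mu_{[2]}).$$
Let $\nu$ be the prior multiplied by $e^M$. Split the space into the shells $j\le M<j+1$, and integrate first over the largest mean. This gives
$$\int e^{-sg}d\nu\le\frac A{cs}\sum_{j\ge0}(j+1)^{n-1}e^{3j-j^2/(2\tau^2)}.$$
The series converges, so Lemma 4 applies with $R=n$ and $L=A/c$.

Let $K\ge1$ be the least power of two with $K\ge3nL/\delta$. Since $\nu$ dominates the prior, the error is at most $\delta$. The rule has $O(1+1/(c\delta))$ states, and $\mathbb E[N]\le A_1e^{c^2}/\delta$ for a constant $A_1$. Choose $c^2=\log(\delta T/A_1)$. If $A_0$ is large, Lemma 6 applies to this $c$, and $c^2\ge\frac12\log(\delta T)$.

For the lower bound, the instances with $0\le\mu_{[2]}\le1$ and $d=\mu_{[1]}-\mu_{[2]}\le A_2\delta$ have prior probability at least $300\delta$, provided $A_2$ is large and $A_2\delta\le1$. Take the instance given by Lemma 5, and let $i$ be its best arm. We pass to the exchanged instance in two moves.

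First replace the law $P$ of each of the two best arms by the law $H$ of Lemma 7, where $Q$ is that arm's law after the exchange. The mean sample size is at most $T/\delta$. By (4), $\mathbb P(J=i)$ changes by at most
$$A\sqrt{\delta T}\,e^{-c^2/8}.$$
Take $c$ to be a large constant times $\sqrt{\log(\delta T)}$, so that this is at most $0.1$. Then $\mathbb P(J=i)\ge0.89$ after the first move.

Next replace $H$ by $Q$. Now $\mathbb P(J=i)\le0.01$, so the odds of naming $i$ have changed by a factor greater than $e$. On the other hand, by Lemma 7 each transition probability has changed by a factor of at most $e^{2cd}$ in either direction. A configuration contains at most $m$ such transitions. By Lemma 2, the odds have changed by a factor of at most $e^{4cdm}$. Hence
$$m\ge\frac1{4cd}\ge\frac1{4cA_2\delta}.$$
Together with $m\ge1$, this proves the theorem. ∎

## 6. Numerical Results

By Remark 1, the simulations reported in [1] for the uniform prior already locate the optimal confidence of plain rules. The table sets their lower and upper estimates beside the leading term $1-a_n/k$ from Theorem 2. No new simulations were run.

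| $n$ | $k$ | States $nk$ | Lower estimate [1] | $1-a_n/k$ | Upper estimate [1] |
|---|---|---|---|---|---|
| 5 | 10 | 50 | 0.9523 | 0.9538 | 0.9561 |
| 10 | 50 | 500 | 0.9885 | 0.9887 | 0.9889 |
| 10 | 57 | 570 | 0.9896 | 0.9901 | 0.9901 |
| 10 | 58 | 580 | 0.9900 | 0.9902 | 0.9903 |

For ten arms and 99 percent confidence, Theorem 2 proves that the least number of states of a plain rule lies between 548 and 687. Thus ten bits of memory suffice and nine do not.

## 7. Conclusion

For Bernoulli arms, gambler's ruin rules make the best possible use of a finite memory. This is exact for plain rules with $nk$ states, in the sense of Theorem 1. For general rules it holds with the sharp constant for small indifference zones, and up to a constant under the uniform prior. Under that prior, $\log_2(n/\delta)+O(1)$ bits are necessary and sufficient for small $\delta$, and $O(\log\log(n/\delta))$ further bits give a nearly optimal sample size. For Normal arms, reducing the number of states by a large factor $\gamma$ from the order $1/\delta$ multiplies the sample size by $e^{\Theta(\gamma^2)}$.

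We have not determined the sharp constant in Theorem 4, the logarithmic factors in Theorem 5, or the dependence on $n$ in Theorem 6.

## Appendix: Proofs

Let $\phi$ and $\bar\Phi$ be the standard Normal density and upper tail.

*Proof of Lemma 6.* Write $2\Psi=\Psi_1+e^{-c^2}\Psi_2$, where
$$\Psi_1(\mu)=\int_0^\infty\bar\Phi(c-\mu+v)e^{-v}dv,\qquad\Psi_2(\mu)=\mathbb E\left[\frac1{1+e^{-\mu-Z}}\right].$$
The logistic function and its derivative are both at least $e^{-|x|}/4$. So $\Psi_2$ and $\Psi_2'$ are at least $\kappa e^{-|\mu|}$. This proves the first bound. Since $\Psi_2\le1$, it also gives $\Psi_2'/\Psi_2\ge\kappa e^{-|\mu|}$.

From $\phi(z)\ge z\bar\Phi(z)$ we get $\Psi_1'/\Psi_1\ge c-\mu$. When $c-\mu\le1$, we use instead
$$\frac{\Psi_1'}{\Psi_1}\ge\Psi_1'=e^{c-\mu}\int_{c-\mu}^\infty\phi(z)e^{-z}dz\ge\kappa e^{-|\mu|}.$$
Now $\Psi'/\Psi$ is a weighted average of $\Psi_1'/\Psi_1$ and $\Psi_2'/\Psi_2$, so it is at least $\kappa e^{-|\mu|}$ everywhere.

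If $|\mu|>c/4$, then $c\le4e^{|\mu|}$ and the second bound follows. If $|\mu|\le c/4$, then for large $c$,
$$\Psi_1\ge(1-e^{-1})\,\bar\Phi(5c/4+1)\ge e^{-c^2}.$$
The first term then carries at least half the weight, and $\Psi'/\Psi\ge3c/8$. ∎

*Proof of Lemma 7.* Let $\lambda=dP/dQ$. Then $\log\lambda$ is linear with slope $\pm d$. On $I$ we have $dH/dQ=\lambda/\mathbb E_Q[\lambda\mid I]$, and outside $I$ we have $dH/dQ=1$. This gives the second assertion.

For the first, $\mathrm{KL}(P\|H)$ equals the divergence between $P$ and $Q$ after $I$ is collapsed to a point. It is at most the corresponding chi-square divergence,
$$\int_{I^c}(\lambda-1)^2dQ+\frac{(P(I)-Q(I))^2}{Q(I)}\le2\int_{I^c}(\lambda-1)^2dQ,$$
where we used Cauchy–Schwarz and $Q(I)\ge1/2$. Finally,
$$|\lambda(x)-1|\le d(|x|+2)e^{|x|+2},$$
and the density of $Q$ is at most $\phi(x)e^{2|x|}$. The last integral is therefore at most $Ad^2e^{-c^2/4}$. ∎
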